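# Optimal Error Exponents of Binary Classification for Sources with Exponentially or Infinitely Many Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** A test sequence is to be attributed to one of two unknown sources, each a mixture of memoryless subclasses, with the help of training sequences. Kuramata and Yagi found the maximum type-I error exponent when the number of subclasses is fixed and finite. We determine this exponent when the first source has a growing or countably infinite number of subclasses with general weights, and the second source is a general mixture. The single-letter formula contains theirs as a special case. It has three regimes, depends on the weights, and is not monotone in the growth rate of the number of subclasses. We also determine the exponent when exponentially many subclasses are drawn from a prior with the Bernstein–Markov property. In that case it is given by Siciak's extremal function and is attained by a universal test. Finally, we obtain the second-order exponent for any fixed number of subclasses, which Kuramata and Yagi left open.

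**Keywords:** binary classification; error exponent; multiple subclasses; sparse mixture; extremal function

## 1. Introduction

### 1.1. Background

In binary classification, the two candidate sources are known only through training sequences. Gutman [1] required the type-I error probability to be exponentially small for all sources and showed that a type-based test is asymptotically optimal. Zhou, Tan and Motani [2] found the first- and second-order type-I exponents when the type-II error probability is at most $\epsilon$. The first-order exponent is a generalized Jensen–Shannon divergence, GJS.

Kuramata and Yagi [3] let each source be a finite mixture of memoryless subclasses, with one training sequence per subclass. Their main result ([3], Theorem 2) is

$$\hat\lambda(\epsilon)=\sup\Big\{\lambda:\ w\{j:\min_i \mathrm{GJS}(P_1^i,P_2^j,\gamma)<\lambda\}\le\epsilon\Big\},\tag{1}$$

where $w$ gives the weights of the second source and $\gamma$ is the ratio of the training length to the test length $n$. With $s$ subclasses, their converse loses a term of order $(s\log n)/n$. It therefore does not determine the exponent once $s$ is comparable to $n/\log n$, or when a source has infinitely many rare subclasses.

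### 1.2. Contributions

We show that (1) can fail in either direction for such sources, and we find the formula that replaces it.

- Theorem 1 gives a test with a type-I guarantee for any number of subclasses.
- Theorem 2, the main result, gives the first-order exponent for $s\le\infty$, where the subclasses and weights may vary with $n$. It reduces to (1) for fixed finite $s$, and it reaches the known-source exponent when the subclasses are numerous enough. Corollary 1 evaluates it for power-law weights.
- Theorem 3 gives the second-order exponent for every fixed finite $s$. In [3] this was done for $s=1$, and the general case was posed as an open problem.
- Theorem 4 gives the first-order exponent when exponentially many subclasses are drawn from a prior.

### 1.3. Related Work

For known mixed sources, the exponents were studied by Han and Nomura [4]. Recent refinements of Gutman's problem include sequence matching [5], where multivariate Gaussian limits like that of Theorem 3 appear, and two-sample testing [6]. Both use a fixed number of sequences. Geiger et al. [7] let the number of sequences grow in the different problem of outlier testing. To our knowledge, (1) is the most general earlier result for the present problem with several subclasses in the first source.

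We borrow several ideas. Maximizing a $p$-value over a confidence set is due to Berger and Boos [8]. The function $h_b$ below is a finite-alphabet form of the sparse mixture detection boundary of Ingster [9], Donoho and Jin [10], and Cai and Wu [11], and the Hellinger estimate in Section 3.3.2 follows their method. Building indistinguishable priors by duality with polynomial inequalities is a known technique in functional estimation [12,13]. The extremal function is due to Siciak [14].

### 1.4. Organization

Section 2 formulates the problem. Section 3 presents the test, the main theorem with its proof, and the second-order result. Section 4 treats subclasses drawn from a prior. Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation

The alphabet $\mathcal X$ is finite and logarithms are natural. We write $\mathcal P$ for the set of distributions on $\mathcal X$, $\|\cdot\|$ for the $\ell^1$ norm, $\mathcal P_m$ for the set of types of length $m$, and $q_x$ for the type of $x$. Entropy and divergence are $H$ and $D$. The divergence is jointly lower semicontinuous. For compact $K\subset\mathcal P$, put $D(T\|K)=\min_{P\in K}D(T\|P)$. The notation $T\ll P$ means that the support of $T$ lies in that of $P$, and $u^+=\max\{u,0\}$.

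Fix $\gamma>0$ and let $N=\lceil\gamma n\rceil$. For $Q\in\mathcal P$, let $Q(x)$ be the i.i.d. probability of the sequence $x$. For $T\in\mathcal P_N$, let $c_T$ be the size of its type class and $Q[T]$ the probability of that class. We use the standard facts [15]

$$|\mathcal P_N|\le(N+1)^{|\mathcal X|},\qquad \frac{e^{NH(T)}}{|\mathcal P_N|}\le c_T\le e^{NH(T)},\qquad Q[T]=c_Te^{-N(H(T)+D(T\|Q))}.\tag{2}$$

The generalized Jensen–Shannon divergence is

$$\mathrm{GJS}(T,P',\gamma)=\min_{Q\in\mathcal P}\{\gamma D(T\|Q)+D(P'\|Q)\}.\tag{3}$$

The minimizer is $(\gamma T+P')/(1+\gamma)$, and the infimum over $Q$ of full support has the same value. GJS is continuous and convex in $(T,P')$.

The squared Hellinger distance $\sum(\sqrt u-\sqrt p)^2$ is subadditive over independent coordinates. If it tends to zero, so does the total variation distance. Its terms satisfy

$$(\sqrt u-\sqrt p)^2\le\min\{|u-p|,\ (u-p)^2/p\}.\tag{4}$$

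### 2.2. Source with Many Subclasses

The two sources are

$$P_1(x)=\sum_{i\in S}v(i)P_1^i(x),\qquad P_2(x)=\int_\Theta P_2^\theta(x)\,dw(\theta),$$

with $P_1^i,P_2^\theta\in\mathcal P$. Here $(\Theta,w)$ is any fixed probability space and $\theta\mapsto P_2^\theta$ is measurable. The set $S$ is finite or countable, $s=|S|$, and the weights $v(i)$ are positive and sum to one. We allow $S$, $v$ and $P_1^i$ to depend on $n$.

Put $a_i=-\frac1n\log v(i)$. For $P\in\mathcal P$ and $a\ge0$, let $L_n(P,a,\eta)$ be the number of labels $i$ with $\|P_1^i-P\|<\eta$ and $|a_i-a|<\eta$. We assume:

**(S1)** There are $\rho\in(0,1)$ and $C<\infty$ such that $\sum_iv(i)^\rho\le e^{Cn}$ for all $n$.

**(S2)** For every $(P,a)$,
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\tfrac1n\log L_n(P,a,\eta)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}\tfrac1n\log L_n(P,a,\eta)=:b(P,a).$$

We call $b$ the *profile*: about $e^{nb(P,a)}$ subclasses lie near $P$ and have weight about $e^{-na}$. Since the weights sum to one, $b(P,a)\in\{-\infty\}\cup[0,a]$. Let $\mathcal D=\{(P,a):b(P,a)\ge0\}$.

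Condition (S1) holds whenever $\log s=O(n)$, and also for power-law weights on $S=\mathbb N$. Condition (S2) only excludes oscillation in $n$. By a diagonal argument, every sequence of sources satisfies it along a subsequence.

### 2.3. System Model

For each $i\in S$, a training sequence $t_1^i\in\mathcal X^N$ is drawn i.i.d. from $P_1^i$, independently over $i$. Write $t_1=(t_1^i)_{i\in S}$. The training data $t_2$ may be any random element whose law is determined by $P_2$, such as one sequence per subclass. The test sequence $x\in\mathcal X^n$ comes from $P_1$ or $P_2$, and $x,t_1,t_2$ are independent.

A test is a map $\phi^n(x,t_1,t_2)\in\{1,2\}$. For $P'\in\mathcal P$, let $\mathbb P_{P'}$ be the law under which the training data come from $(P_1,P_2)$ and $x$ is i.i.d. from $P'$.

### 2.4. Maximum Error Exponent

The type-I error probability is the probability of deciding 2 when $x$ comes from the first source. Let $\bar\beta_1(\phi^n)$ be its supremum over all pairs $(\tilde P_1,\tilde P_2)$ with the same weights as $(P_1,P_2)$, where the training data are also drawn from that pair. The type-II error probability is

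$$\beta_2(\phi^n)=\int\mathbb P_{P_2^\theta}\{\phi^n=1\}\,dw(\theta).$$

The following definitions are those of [3].

**Definition 1.** For $\epsilon\in[0,1)$, $\hat\lambda(\epsilon)$ is the supremum of all $\lambda\ge0$ for which there are tests with $\bar\beta_1(\phi^n)\le e^{-n\lambda}$ for all large $n$ and $\limsup_n\beta_2(\phi^n)\le\epsilon$.

**Definition 2.** $\hat r(\epsilon,\lambda)$ is the supremum of all $r\in\mathbb R$ for which the same holds with $e^{-n\lambda-\sqrt n\,r}$ in place of $e^{-n\lambda}$.

## 3. Main Result

### 3.1. A Test to Achieve the Maximum Error Exponent

Fix a finite, possibly empty, family $\mathcal G$ of disjoint finite subsets of $S$, called *groups*. Let $M_g(T)$ be the number of $i\in g$ for which $t_1^i$ has type $T$. The candidates for the first source that agree with these counts form the set

$$\mathcal C(t_1)=\Big\{(Q^i)_{i\in S}:\ \Big|\sqrt{M_g(T)}-\sqrt{\textstyle\sum_{i\in g}Q^i[T]}\Big|\le n\ \text{ for all }g\in\mathcal G,\ T\in\mathcal P_N\Big\}.$$

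With $\sup\emptyset=0$, define

$$W=\sup_{(Q^i)\in\mathcal C(t_1)}\ \sum_{i\in S}v(i)\exp\{-nD(q_x\|Q^i)-ND(q_{t_1^i}\|Q^i)\}.\tag{5}$$

The test $\Lambda^n$ decides 2 if and only if $W\le\tau$. If there are no groups, then

$$W=\sum_iv(i)\exp\{-n\,\mathrm{GJS}(q_{t_1^i},q_x,N/n)\},\tag{6}$$

which is a weighted version of the statistic in [3].

**Theorem 1.** *For any $S$, $v$, $\mathcal G$ and $\tau>0$,*

$$\bar\beta_1(\Lambda^n)\le\tau|\mathcal P_n||\mathcal P_N|+2|\mathcal G||\mathcal P_N|e^{-n^2}.$$

**Proof.** Let the first source be $\tilde P_1$. For a sum of independent Bernoulli variables with mean $m$, the Chernoff bound on either tail at $k$ is $\exp\{-(k\log\frac km-k+m)\}\le\exp\{-(\sqrt k-\sqrt m)^2\}$. Hence

$$\Pr\{(\tilde P_1^i)\notin\mathcal C(t_1)\}\le2|\mathcal G||\mathcal P_N|e^{-n^2}.\tag{7}$$

Fix $q\in\mathcal P_n$. Put $\alpha_i=v(i)e^{-nD(q\|\tilde P_1^i)}$, $A=\sum_i\alpha_i$ and $V_i=\exp\{-ND(q_{t_1^i}\|\tilde P_1^i)\}$. By (2), $\Pr\{q_x=q\}\le A$ and $\mathbb E[1/V_i]\le|\mathcal P_N|$. If $A>0$, Jensen's inequality gives

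$$\mathbb E\Big[\frac{A}{\sum_i\alpha_iV_i}\Big]\le\sum_i\frac{\alpha_i}A\,\mathbb E[1/V_i]\le|\mathcal P_N|.$$

Markov's inequality and the independence of $x$ and $t_1$ now give $\Pr\{q_x=q,\ \sum_i\alpha_iV_i\le\tau\}\le\tau|\mathcal P_N|$. If $q_x=q$ and $(\tilde P_1^i)\in\mathcal C(t_1)$, then $W\ge\sum_i\alpha_iV_i$. Summing over $q$ and adding (7) completes the proof. $\square$

In particular, if $|\mathcal G|$ is polynomial in $n$, the threshold $\tau_n=e^{-n\lambda}/(2|\mathcal P_n||\mathcal P_N|)$ ensures $\bar\beta_1(\Lambda^n)\le e^{-n\lambda}$ for large $n$.

### 3.2. First-Order Maximum Error Exponent

For $b\ge0$, let $\mathcal B_b(P)=\{T\in\mathcal P:\gamma D(T\|P)\le b\}$ and

$$h_b(Q|P)=\inf_{U\in\mathcal P}\Big\{\gamma D(U\|Q)+\tfrac12\big(b-\gamma D(U\|P)\big)^+\Big\}.$$

Taking $U=Q$ shows that

$$0\le h_b(Q|P)\le\tfrac12(b-\gamma D(Q\|P))^+\le b/2.\tag{8}$$

Let $J_b(P,P')$ be the minimum of the three quantities

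$$\begin{aligned}
J^{(1)}&=\min_{T\in\mathcal B_b(P)}\mathrm{GJS}(T,P',\gamma),\\
J^{(2)}&=\inf_{Q\in\mathcal B_b(P)}\{D(P'\|Q)-h_b(Q|P)\},\\
J^{(3)}&=D(P'\|P)-b,
\end{aligned}$$

and put

$$F(P')=\inf_{(P,a)\in\mathcal D}\{a+J_{b(P,a)}(P,P')\}.$$

Since $J_b\ge-b$ and $b(P,a)\le a$, we have $F\ge0$.

**Theorem 2.** *Under (S1) and (S2), for every $\epsilon\in[0,1)$,*

$$\hat\lambda(\epsilon)=\sup\big\{\lambda:\ w\{\theta:F(P_2^\theta)<\lambda\}\le\epsilon\big\}.\tag{9}$$

The three terms describe three ways in which another first source can imitate the training data of $P_1$. It can alter one subclass, whose training sequence then takes a type that occurs anyway. It can alter about $e^{nh_b}$ subclasses, which is too few to be detected. Or it can alter nothing.

**Remark 1.** For a fixed source with finite $S$, the set $\mathcal D$ consists of the points $(P_1^i,0)$, where $b=0$. Then $F(P')=\min_i\mathrm{GJS}(P_1^i,P',\gamma)$. Thus (9) contains both Theorem 2 and the first-order part of Theorem 4 of [3].

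**Remark 2.** Suppose that there are $e^{nR+o(n)}$ equally weighted subclasses, with $\mathcal D=K\times\{R\}$ and $b=R$ on $\mathcal D$. By (8), $F(P')=D(P'\|K)$ whenever $R\ge2D(P'\|K)$. This is the exponent for known sources [4].

**Remark 3.** None of the three terms can be dropped. Let $P\ne P'$ have full support. Then $J^{(1)}$ is strictly smallest at $b=0$, and $J^{(3)}$ is strictly smallest for large $b$. For $b=D(P'\|P)$ and small $\gamma$, the choice $Q=P'$ gives $J^{(2)}<0=J^{(1)}=J^{(3)}$.

The next result concerns a source that does not vary with $n$.

**Corollary 1.** *Let $S=\mathbb N$ and $v(i)\propto i^{-\kappa}$ with $\kappa>1$. Let the fixed subclasses $P_1^i$ lie in a compact set $K$. Suppose that each open set meeting $K$ contains $P_1^i$ for a set of $i$ of positive lower density. Then (9) holds with*

$$F(P')=\min_{T\in\mathcal P}\{\kappa\gamma D(T\|K)+\mathrm{GJS}(T,P',\gamma)\}.\tag{10}$$

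*The exponent is attained by the statistic (6), which depends only on the data and the weights.*

The proof is in Appendix B.

### 3.3. Proof of Theorem 2

We prove two statements for every $\lambda>0$.

**(D)** There are tests $\Lambda^n$ with $\bar\beta_1(\Lambda^n)\le e^{-n\lambda}$ for large $n$ such that $\mathbb P_{P'}\{\Lambda^n=1\}\to0$ for every $P'$ with $F(P')>\lambda$.

**(C)** If $\bar\beta_1(\phi^n)\le e^{-n\lambda}$ for large $n$ and $\limsup_n\mathbb P_{P'}\{\phi^n=2\}>0$, then $\lambda\le F(P')$.

Together they show that $F(P')$ is the supremum of $0$ and those rational $\lambda$ for which the tests in (D) satisfy $\mathbb P_{P'}\{\Lambda^n=1\}\to0$. Hence $F$ is Borel measurable.

Let $\lambda^*$ be the right-hand side of (9). If $0<\lambda<\lambda^*$, then (D) and dominated convergence give $\limsup\beta_2\le w\{F(P_2^\theta)\le\lambda\}\le\epsilon$. If $\lambda>\lambda^*$, then (C) gives $\liminf\beta_2\ge w\{F(P_2^\theta)<\lambda\}>\epsilon$. Since $\lambda=0$ is always feasible, (9) follows.

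#### 3.3.1. Achievability Part

The main task is to bound how many subclasses a candidate in $\mathcal C(t_1)$ can place near a given distribution. We do this with polynomials in $z\in\mathbb C^{\mathcal X}$. For compact $K\subset\mathcal P$ and $\omega\ge0$, let $\mathcal Z(K,\omega)=K\cup\mathcal Z_1\cup\mathcal Z_2$, where

$$\mathcal Z_1=\Big\{z:\sum_y|z_y|\le e^{-\omega}\Big\},\qquad \mathcal Z_2=\Big\{z:\sum_y\frac{|z_y|^2}{P(y)}\le e^{-\omega}\text{ for some }P\in K\Big\}.$$

In $\mathcal Z_2$ we require $z_y=0$ if $P(y)=0$, and omit that term. By the Cauchy–Schwarz inequality, $\|z\|\le1$ on $\mathcal Z(K,\omega)$.

For $T\in\mathcal P_m$, write $z^{mT}=\prod_yz_y^{mT(y)}$. Since $\prod_yU(y)^{T(y)}$ is maximized over $U\in\mathcal P$ at $U=T$,

$$\max_{\mathcal Z_1}|z^{mT}|=e^{-m(H(T)+\omega)},\qquad\max_{\mathcal Z_2}|z^{mT}|=e^{-m(H(T)+\omega/2+D(T\|K)/2)}.\tag{11}$$

We write $\|p\|_A=\sup_A|p|$.

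**Lemma 1.** *Let $g\in\mathcal G$ have size $L$, and let $P_1^i\in K$ for all $i\in g$. Suppose that $(P_1^i)$ and $(Q^i)$ both belong to $\mathcal C(t_1)$. Then every homogeneous polynomial $p$ of degree $N$ satisfies*

$$\Big|\sum_{i\in g}p(Q^i)\Big|\le9n^2|\mathcal P_N|^2\,L\,\|p\|_{\mathcal Z(K,(\log L)/N)}.$$

The proof is in Appendix A.

*Step 1: the groups and a typical event.* Partition $\mathcal P\times[0,n]$ into polynomially many cells of diameter at most $1/n$ in each of the two coordinates. The groups are the nonempty sets of labels whose points $(P_1^i,a_i)$ lie in a common cell. They are finite. By (S1), the remaining labels have total weight at most $e^{Cn-(1-\rho)n^2}$. Use the test of Theorem 1 with threshold $\tau_n$.

Let $\mathcal E_n$ be the event that $\|q_x-P'\|\le n^{-1/3}$, that $(P_1^i)\in\mathcal C(t_1)$, and that

$$ND(q_{t_1^i}\|P_1^i)\le\log|g|+\sqrt n\qquad\text{for all }g\in\mathcal G,\ i\in g.\tag{12}$$

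By (2), condition (12) fails with probability at most $|\mathcal G||\mathcal P_N|e^{-\sqrt n}$. With (7) and Chebyshev's inequality, this gives $\mathbb P_{P'}(\mathcal E_n)\to1$.

Suppose that, for infinitely many $n$, some realization in $\mathcal E_n$ has $W>\tau_n$. We show that $\lambda\ge F(P')$, which proves (D).

*Step 2: a dominant set of labels.* Take $(Q^i)\in\mathcal C(t_1)$ for which the sum in (5) exceeds $\tau_n$. The labels outside the groups contribute $o(\tau_n)$. By the pigeonhole principle, there are a group $g_n$ and a set $I_n\subset g_n$ such that the $Q^i$, $i\in I_n$, are within $1/n$ of each other and their terms sum to at least $e^{-n\lambda-o(n)}$. Let $i_n\in I_n$ index the largest of these terms.

By (S1), $e^{-n\lambda-o(n)}\le v(g_n)\le e^{Cn-(1-\rho)(na_{i_n}-1)}$. Hence $a_{i_n}$ is bounded, and so is $\frac1n\log|g_n|\le a_{i_n}+\frac1n$. Pass to a subsequence along which

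$$P_1^{i_n}\to P,\quad a_{i_n}\to a,\quad Q^{i_n}\to Q,\quad q_{t_1^{i_n}}\to T,\quad\tfrac1n\log|g_n|\to b',\quad\tfrac1n\log|I_n|\to k.$$

By (S2), $0\le k\le b'\le b:=b(P,a)$, so $(P,a)\in\mathcal D$. The sum over $I_n$ is at most $|I_n|$ times its largest term. This fact, (12) and lower semicontinuity give

$$\lambda\ge a-k+D(P'\|Q)+\gamma D(T\|Q),\qquad\gamma D(T\|P)\le b'.\tag{13}$$

*Step 3: three cases.* If $k=0$, then (3) and (13) give $\lambda\ge a+J^{(1)}$. If $Q=P$, then (13) gives $\lambda\ge a+J^{(3)}$.

Now let $k>0$ and $Q\ne P$. Choose $y_0$ with $Q(y_0)\ne P(y_0)$ and set $\ell(z)=z_{y_0}-P(y_0)\sum_yz_y$. Then $\ell(P)=0$, $\ell(Q)\ne0$ and $|\ell(z)|\le\|z\|$. Put

$$K_n=\{P_1^i:i\in g_n\},\qquad\delta_n=\max\{1/n,\|\ell\|_{K_n}\},\qquad j_n=\Big\lceil n/\sqrt{\log(1/\delta_n)}\Big\rceil .$$

Since $\delta_n\to0$, we have $j_n=o(n)$ and $\frac1n\log\delta_n^{2j_n}\to-\infty$.

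Fix $U\ll Q$. Let $m=N-2j_n$, and take $U_n\in\mathcal P_m$ converging to $U$ with the same support. The polynomial

$$p(z)=\ell(z)^{2j_n}z^{mU_n}$$

is homogeneous of degree $N$ and nonnegative on $\mathcal P$. Uniformly over $i\in I_n$,

$$p(Q^i)=\exp\{-n\gamma(H(U)+D(U\|Q))+o(n)\}.$$

On $K_n$ we have $|p|\le\delta_n^{2j_n}$. On $\mathcal Z_1\cup\mathcal Z_2$ we use $|\ell|\le1$, (11), and $\liminf D(U_n\|K_n)\ge D(U\|P)$. Thus

$$\|p\|_{\mathcal Z(K_n,(\log|g_n|)/N)}\le\exp\Big\{-n\Big[\gamma H(U)+\min\Big\{b',\frac{b'+\gamma D(U\|P)}2\Big\}\Big]+o(n)\Big\}.$$

Apply Lemma 1 and discard the nonnegative terms outside $I_n$. The result is

$$k\le\gamma D(U\|Q)+\tfrac12(b'-\gamma D(U\|P))^+.$$

This holds trivially if $U\not\ll Q$. Hence $0<k\le h_b(Q|P)$, and (8) forces $Q\in\mathcal B_b(P)$. Now (13) gives $\lambda\ge a+J^{(2)}$.

In every case $\lambda\ge F(P')$, so (D) holds.

#### 3.3.2. Converse Part

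Pass to a subsequence along which $\mathbb P_{P'}\{\phi^n=2\}\ge2c>0$. Let $B_n=\{x:P'(x)>0,\ \|q_x-P'\|\le n^{-1/3}\}$ and

$$\psi(t_1)=\mathbb P_{P'}\{x\in B_n,\ \phi^n(x,t_1,t_2)=2\},$$

where $t_1$ is held fixed. Then $\mathbb E_{P_1}\psi\ge c$ for large $n$.

Let $D(P'\|Q)<\infty$, and let $\tilde P_1^i\to Q$ uniformly over a set $I$ of labels. For $x\in B_n$ and $i\in I$ we have $\tilde P_1^i(x)\ge P'(x)e^{-nD(P'\|Q)-o(n)}$. The type-I constraint for $(\tilde P_1,P_2)$ therefore gives

$$e^{-n\lambda}\ge v(I)\,e^{-nD(P'\|Q)-o(n)}\,\mathbb E_{\tilde P_1}\psi.\tag{14}$$

If $\tilde P_1^i=Q$ on $I$, the $o(n)$ term does not depend on $(\tilde P_1,I)$. We may then average (14) over a random choice of $(\tilde P_1,I)$.

Fix $(P,a)\in\mathcal D$ and put $b=b(P,a)$. By (S2), there are nonempty sets $g\subset S$ of size $L=e^{nb+o(n)}$ on which $P_1^i\to P$ and $a_i\to a$ uniformly. Uniformly over $i\in g$ and types $T\ll P$,

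$$P_1^i[T]=e^{-n\gamma D(T\|P)+o(n)}.\tag{15}$$

We show that $\lambda\le a+J^{(l)}$ for $l=1,2,3$.

*Altering one subclass.* Let $Q$ have full support, and suppose first that $\gamma D(T\|P)<b$. Choose $i\in g$ uniformly at random, replace $P_1^i$ by $Q$, and put $I=\{i\}$. The average of $\mathbb E_{\tilde P_1}\psi$ is at least

$$\mathbb E_{P_1}\Big[\psi\cdot\frac1L\sum_{i\in g}\frac{Q(t_1^i)}{P_1^i(t_1^i)}\Big].\tag{16}$$

Take $T_n\in\mathcal P_N$ converging to $T$ with the same support, and let $M$ count the $i\in g$ with $q_{t_1^i}=T_n$. By (15), $\mathbb EM=Le^{-n\gamma D(T\|P)+o(n)}\to\infty$. Since $\operatorname{Var}M\le\mathbb EM$, we have $M\ge\mathbb EM/2$ with probability tending to one. On that event, the factor multiplying $\psi$ in (16) is at least

$$\frac ML\min_{i\in g}\frac{Q[T_n]}{P_1^i[T_n]}\ge e^{-n\gamma D(T\|Q)-o(n)}.$$

Hence (14) gives

$$\lambda\le a+D(P'\|Q)+\gamma D(T\|Q).\tag{17}$$

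Inequality (17) also holds for $T=P$ when $b=0$. To see this, alter one fixed $i\in g$. Then $Q(t_1^i)/P_1^i(t_1^i)\ge\exp\{-ND(q_{t_1^i}\|Q)\}$, and $q_{t_1^i}\to P$ in probability.

Taking the infimum over $Q$ gives $\lambda\le a+\mathrm{GJS}(T,P',\gamma)$. By convexity of $D(\cdot\|P)$, the distributions $T$ considered are dense in $\mathcal B_b(P)$. Thus $\lambda\le a+J^{(1)}$.

*Altering a sparse set of subclasses.* Let $Q\in\mathcal B_b(P)$ with $D(P'\|Q)<\infty$, and put $h=h_b(Q|P)$. If $h=0$, then $D(P'\|Q)-h\ge\mathrm{GJS}(Q,P',\gamma)\ge J^{(1)}$, and the previous bound suffices.

Otherwise fix $0<k<h$ and put $\delta=e^{nk}/L$. By (8), $2k<b$, so $L\delta^2\to0$. Replace each $P_1^i$, $i\in g$, by $Q$ independently with probability $\delta$. Let $I$ be the set of replaced labels.

Averaged over $I$, the training sequences remain independent, and each is uniform within its type class. Apply (4) with $p=P_1^i[T]$ and $u=(1-\delta)p+\delta Q[T]$. Types with $Q[T]\le p$ contribute at most $\delta^2p$. The squared Hellinger distance between the averaged and true laws of $t_1$ is therefore at most

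$$L\delta^2+\sum_{T\ll Q}\sum_{i\in g}\min\Big\{\delta Q[T],\ \frac{\delta^2Q[T]^2}{P_1^i[T]}\Big\}.$$

Since $Q\ll P$, (15) bounds each inner sum by $e^{nE(T)+o(n)}$, where

$$E(T)=\min\{k-\gamma D(T\|Q),\ 2k-2\gamma D(T\|Q)-b+\gamma D(T\|P)\}.$$

If $\gamma D(T\|P)\ge b$, the first entry is at most $k-h$. Otherwise the second is at most $2(k-h)$. Thus the distance tends to zero.

Also $|I|\ge e^{nk}/2$ with probability tending to one. The average of $v(I)\mathbb E_{\tilde P_1}\psi$ is therefore at least $(c-o(1))e^{n(k-a)-o(n)}$. By (14), $\lambda\le a-k+D(P'\|Q)$. Letting $k\uparrow h$ and taking the infimum over $Q$ gives $\lambda\le a+J^{(2)}$.

*Altering nothing.* If $D(P'\|P)<\infty$, apply (14) with $\tilde P_1=P_1$, $I=g$ and $Q=P$. This gives $\lambda\le a+J^{(3)}$, which is trivial otherwise.

This proves (C) and Theorem 2. $\square$

### 3.4. Second-Order Maximum Error Exponent

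Let the first source be fixed with finite $S$, so that $F(P')=\min_i\mathrm{GJS}(P_1^i,P',\gamma)$. For $P'=P_2^\theta$, let $S_\theta$ be the set of minimizing labels, and put

$$\iota_1^i=\log\frac{(1+\gamma)P_1^i}{\gamma P_1^i+P'},\qquad\iota_2^i=\log\frac{(1+\gamma)P'}{\gamma P_1^i+P'}.$$

Let $(Z_i)_{i\in S_\theta}$ be a centered, possibly degenerate, Gaussian vector with

$$\operatorname{Cov}(Z_i,Z_j)=\operatorname{Cov}_{P'}(\iota_2^i,\iota_2^j)+\mathbf 1\{i=j\}\,\gamma\operatorname{Var}_{P_1^i}(\iota_1^i).$$

Define $\Phi_\theta(r)=\Pr\{\min_{i\in S_\theta}Z_i<r\}$.

**Theorem 3.** *For every fixed first source with finite $S$, every $\lambda\ge0$ and every $\epsilon\in[0,1)$, we have $\hat r(\epsilon,\lambda)=\sup\{r:\Psi(r)\le\epsilon\}$, where*

$$\Psi(r)=w\{\theta:F(P_2^\theta)<\lambda\}+\int_{\{\theta:F(P_2^\theta)=\lambda\}}\Phi_\theta(r)\,dw(\theta).$$

The proof is in Appendix C. For $s=1$ this is the second-order formula of [3].

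## 4. Generalization to Subclasses Drawn from a General Mixture

The groups used for Theorem 2 depend on $P_1$, because they record which labels have similar distributions. Definition 1 permits this. We now consider a model in which the labels carry no such information.

Let $\mu$ be a probability measure on $\mathcal P$ with support $K$. Let $s=e^{nR+o(n)}$ with $R>0$, let $v(i)=1/s$, and draw $P_1^1,\dots,P_1^s$ independently from $\mu$. The training sequences are then independent outputs of the general mixture $\int P(\cdot)\,d\mu(P)$. We average $\mathbb P_{P'}$ and $\beta_2$ over the draw and leave the worst-case type-I constraint unchanged.

We assume the *Bernstein–Markov property*: uniformly over real homogeneous polynomials $p$ of degree $m$,

$$\|p\|_K\le e^{o(m)}\int|p|\,d\mu.\tag{18}$$

This is clear for finite $K$. It also holds if $K$ is convex and $\mu$ has a density bounded away from zero on $K$. Indeed, Markov's inequality for derivatives of polynomials gives $|p|\ge\|p\|_K/2$ on the copy of $K$ shrunk by the factor $1/(4m^2)$ about a maximizer of $|p|$.

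The logarithm of Siciak's homogeneous extremal function [14] of $\mathcal Z(K,R/\gamma)$ is

$$G(Q)=\sup\Big\{\frac{\log|p(Q)|}{\deg p}:\ p\text{ homogeneous},\ \deg p\ge1,\ \|p\|_{\mathcal Z(K,R/\gamma)}\le1\Big\}.$$

On $\mathcal P$ we have $G\ge0$, by taking $p=\sum_yz_y$. We also have $G\le R/\gamma$, because $e^{-R/\gamma}Q\in\mathcal Z_1$.

**Theorem 4.** *Under (18), formula (9) holds in this model with $F$ replaced by*

$$F_\mu(P')=\inf_{Q,T\in\mathcal P:\ \gamma D(T\|K)\le R}\{D(P'\|Q)+\gamma D(T\|Q)+\gamma G(Q)\}.\tag{19}$$

*The exponent is attained by the test of Theorem 1 with the single group $S$. This test depends on neither $\mu$ nor $P_2$.*

The proof is in Appendix D.

## 5. Numerical Calculation

Let $\mathcal X=\{0,1\}$ and $P_2=P'=\mathrm{Bern}(1)$. The exponent then does not depend on $\epsilon$.

### 5.1. Dependence on the Number of Subclasses and on the Weights

Let $\gamma=1$ and $P_1^i=\mathrm{Bern}(1/2)$ for all $i$. Put $d(t)=D(\mathrm{Bern}(t)\|\mathrm{Bern}(1/2))$ and $\Gamma(t)=\mathrm{GJS}(\mathrm{Bern}(t),P',1)$. Formula (1) gives $\Gamma(1/2)\approx0.4315$.

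Take $\lceil e^{nR}\rceil$ equal weights, with $R=d(t)$ and $1/2\le t\le1$. Since $\Gamma$ is decreasing, $J^{(1)}=\Gamma(t)$. For $Q=\mathrm{Bern}(q)$ with $q\le t$, the choice $U=\mathrm{Bern}(t)$ gives $h_R\le\log(t/q)$. Hence $J^{(2)}\ge-\log t\ge\Gamma(t)$. By convexity, $d(t)+\Gamma(t)\le\log2=R+J^{(3)}$. Therefore $\hat\lambda=d(t)+\Gamma(t)$, with the following values.

| $R$ | 0 | 0.0201 | 0.0884 | 0.1927 | 0.3681 | 0.6931 |
|---|---|---|---|---|---|---|
| $\hat\lambda$ | 0.4315 | 0.3479 | 0.3167 | 0.3425 | 0.4400 | 0.6931 |

The exponent first falls below (1) and then rises to the known-source value $\log2$.

For $S=\mathbb N$ and $v(i)\propto i^{-2}$, the minimum in (10) is at $t=(\sqrt5-1)/2$. It equals $4\log2-5\log\frac{1+\sqrt5}2\approx0.3665$.

### 5.2. Dependence of the Test on the Source

Let $\gamma=0.1$ and $R\ge0.6$, and let $\mu$ be uniform on $K=\{\mathrm{Bern}(q):1/4\le q\le3/4\}$. Use the first $s$ terms of an infinite i.i.d. sequence from $\mu$ as subclasses. Almost every such sequence has the profile of Remark 2, so its exponent is $\log(4/3)\approx0.2877$.

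By the extremal property of Chebyshev polynomials, a polynomial of degree at most $m$ that is bounded by 1 on $[1/4,3/4]$ has modulus at most $(2+\sqrt3)^m$ at $1$. Taking $Q=T=P'$ in (19) gives

$$F_\mu(P')\le0.1\log(2+\sqrt3)\approx0.1317.$$

Suppose that one sequence of tests had type-I exponent $0.2$ and vanishing type-II error for almost every draw. Averaging over the draw would contradict Theorem 4. So the test in Theorem 2 cannot in general be made independent of $P_1$, unlike in the case of fixed finite $s$.

## 6. Conclusions

We determined the first-order exponent for sources with a growing or infinite number of subclasses, both for given subclasses and for subclasses drawn from a prior. We also determined the second-order exponent for any fixed number of subclasses. The second-order exponent for growing $s$, and the first-order exponent for priors that violate (18), are not settled here.

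## Appendix A

**Proof of Lemma 1.** Write $p(z)=\sum_{T\in\mathcal P_N}f(T)c_Tz^{NT}$, so that $p(Q)=\sum_Tf(T)Q[T]$. Let $B$ be the norm of $p$ in the statement.

The sets $\mathcal Z_1$ and $\mathcal Z_2$ are invariant under rotation of each coordinate. By Cauchy's estimate, each term $f(T)c_Tz^{NT}$ has modulus at most $B$ on them. With (2), (11) and $e^{N\omega}=L$, this gives

$$|f(T)|\le|\mathcal P_N|LB,\qquad|f(T)|e^{-ND(T\|K)/2}\le|\mathcal P_N|\sqrt L\,B.$$

Put $m_T=\sum_{i\in g}P_1^i[T]$ and $m'_T=\sum_{i\in g}Q^i[T]$. Then $m_T\le Le^{-ND(T\|K)}$. Since both families belong to $\mathcal C(t_1)$, we have $|\sqrt{m'_T}-\sqrt{m_T}|\le2n$. Hence $|m'_T-m_T|\le4n\sqrt{m_T}+4n^2$, and

$$|f(T)|\,|m'_T-m_T|\le8n^2|\mathcal P_N|LB.$$

Finally, $\sum_{i\in g}p(Q^i)=\sum_{i\in g}p(P_1^i)+\sum_Tf(T)(m'_T-m_T)$, and the first sum on the right has modulus at most $LB$. $\square$

## Appendix B

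**Proof of Corollary 1.** Condition (S1) holds for any $\rho\in(1/\kappa,1)$. The labels with $|a_i-a|<\eta$ are those between $e^{n(a-\eta)/\kappa+O(1)}$ and $e^{n(a+\eta)/\kappa+O(1)}$. So (S2) holds with $\mathcal D=K\times[0,\infty)$ and $b=a/\kappa$.

Let $F_\kappa(P')$ be the right-hand side of (10). It equals the infimum of $\kappa b+J^{(1)}$ over $P\in K$ and $b\ge0$. For $Q\in\mathcal B_b(P)$, (8) gives

$$\kappa b+D(P'\|Q)-h_b(Q|P)\ge\kappa\gamma D(Q\|P)+D(P'\|Q)\ge F_\kappa(P').$$

Also $\kappa b+J^{(3)}\ge D(P'\|P)\ge F_\kappa(P')$. Hence $F=F_\kappa$.

For the statistic (6), use the subadditivity of $u\mapsto u^\rho$, together with $N/n\ge\gamma$ and $\rho>1/\kappa$:

$$\mathbb E[W^\rho\mid x]\le\sum_iv(i)^\rho\sum_{T\in\mathcal P_N}e^{-n[\gamma D(T\|K)+\rho\,\mathrm{GJS}(T,q_x,\gamma)]}\le e^{-nF_\kappa(q_x)/\kappa+o(n)}.$$

The function $F_\kappa$ is continuous because GJS is uniformly continuous. If $\lambda<F_\kappa(P')$, choose $\rho$ with $\kappa\rho\lambda<F_\kappa(P')$. Since $q_x\to P'$ in probability, Markov's inequality gives $\mathbb P_{P'}\{W>\tau_n\}\to0$. This is (D) for the statistic (6). $\square$

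## Appendix C

**Proof of Theorem 3.** Put $Y_n=\sqrt n\,(\min_i\mathrm{GJS}(q_{t_1^i},q_x,N/n)-\lambda)$. When its first two arguments are restricted to the supports of $P_1^i$ and $P'$, GJS is smooth near $(P_1^i,P',\gamma)$. As in [2], Taylor's formula gives, under $\mathbb P_{P'}$,

$$\mathrm{GJS}(q_{t_1^i},q_x,N/n)=\mathrm{GJS}(P_1^i,P',\gamma)+\gamma\langle q_{t_1^i}-P_1^i,\iota_1^i\rangle+\langle q_x-P',\iota_2^i\rangle+O_{\mathbb P}(1/n).$$

Let $P'=P_2^\theta$. If $F(P')=\lambda$, the multivariate central limit theorem shows that $Y_n$ converges in law to $\min_{i\in S_\theta}Z_i$. If $F(P')<\lambda$ or $F(P')>\lambda$, then $Y_n$ tends in probability to $-\infty$ or $+\infty$, respectively. Thus, when $x$ comes from $P_2$, $Y_n$ converges in law on $[-\infty,\infty]$ to a variable $Y$ with $\Pr\{Y<r\}=\Psi(r)$.

*Achievability part.* Use (6) with $\tau=e^{-n\lambda-\sqrt nr}/(|\mathcal P_n||\mathcal P_N|)$. Theorem 1 gives the required type-I bound. The event $W>\tau$ implies $Y_n\le r+o(1)$. Hence $\limsup\beta_2\le\Pr\{Y\le r\}\le\Psi(r')$ for all $r'>r$. Every $r$ below the claimed supremum is therefore achievable.

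*Converse part.* Let $\phi^n$ achieve $r$, and let $r'<r$. Fix a label $i$ and types $T\in\mathcal P_N$, $q\in\mathcal P_n$ with $\mathrm{GJS}(T,q,N/n)<\lambda+r'/\sqrt n$. Put $Q=(NT+nq)/(N+n)$. Sequences of these types satisfy

$$P_2(x)P_1^i(t_1^i)\le e^{-nH(q)-NH(T)}\le e^{n\lambda+\sqrt nr'}Q(x)Q(t_1^i).$$

Apply the type-I constraint to the source in which $P_1^i$ is replaced by $Q$. For $x$ drawn from $P_2$, it gives

$$\Pr\{\phi^n=2,\ q_x=q,\ q_{t_1^i}=T\}\le e^{-\sqrt n(r-r')}/v(i).$$

There are polynomially many triples $(i,T,q)$, so $\Pr\{\phi^n=2,\ Y_n<r'\}\to0$. Hence $\epsilon\ge\liminf\Pr\{Y_n<r'\}\ge\Psi(r')$. Letting $r'\uparrow r$ shows that $r$ is at most the claimed supremum. $\square$

## Appendix D

**Proof of Theorem 4.** It suffices to prove (D) and (C) with $F_\mu$ in place of $F$. Write $\mathcal Z=\mathcal Z(K,R/\gamma)$.

### Appendix D.1. Achievability Part

Use the event $\mathcal E_n$ of Section 3.3.1 with the single group $S$. Its probability tends to one uniformly over the drawn subclasses, which lie in $K$.

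Suppose that $W>\tau_n$ for some draw and some realization in $\mathcal E_n$, for infinitely many $n$. The pigeonhole and subsequence argument of Step 2 gives sets $I_n$ of size $e^{nk+o(n)}$ on which $Q^i\to Q$ uniformly. It also gives (13) with $a=b'=R$ and $P\in K$.

Let $p_0$ be homogeneous of degree $d\ge1$, with $\|p_0\|_{\mathcal Z}\le1$ and $p_0(Q)\ne0$. Let $\bar p_0$ have the conjugate coefficients. Put $j=\lfloor N/(2d)\rfloor$ and

$$p(z)=(p_0(z)\bar p_0(z))^j\Big(\sum_yz_y\Big)^{N-2dj}.$$

Then $p\ge0$ on $\mathcal P$. Since $\mathcal Z$ is closed under conjugation, $\|p\|_{\mathcal Z}\le1$. Since $(\log s)/N\to R/\gamma$, homogeneity gives $\|p\|_{\mathcal Z(K,(\log s)/N)}\le e^{o(n)}$.

Lemma 1 now yields $k+\frac\gamma d\log|p_0(Q)|\le R$. Taking the supremum over $p_0$ gives $R-k\ge\gamma G(Q)$. By (13), $\lambda\ge F_\mu(P')$, which proves (D).

### Appendix D.2. Converse Part

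Define $\psi$ as in Section 3.3.2. Its mean under the true, averaged law of $t_1$ is at least $c$, and (14) still holds. Put $\bar P[T]=\int P[T]\,d\mu(P)$. Applying (18) to monomials gives, uniformly over $T\in\mathcal P_N$,

$$e^{-ND(T\|K)}\le e^{o(n)}\bar P[T].\tag{A1}$$

Fix $(Q,T)$ admissible in (19) with $D(P'\|Q)<\infty$. We show that $\lambda$ is at most the corresponding value.

*Case 1: $\gamma G(Q)=R$.* By (3), it suffices to prove $\lambda\le R+\mathrm{GJS}(T,P',\gamma)$. By continuity, after moving $T$ toward a minimizer of $D(T\|\cdot)$ on $K$, we may assume $\gamma D(T\|K)<R$.

Take types $T_n\to T$ with the same support. By (A1), $s\bar P[T_n]\to\infty$. The number $M$ of training sequences of type $T_n$ is therefore at least $s\bar P[T_n]/2$ with probability tending to one.

Draw the subclasses from $\mu$, and replace a uniformly chosen one by a distribution $Q'$ of full support. The analogue of (16) has $\bar P$ in the denominators. On the event above, the factor multiplying $\psi$ is at least $(M/s)Q'[T_n]/\bar P[T_n]\ge Q'[T_n]/2$. By (14),

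$$\lambda\le R+D(P'\|Q')+\gamma D(T\|Q').$$

Taking the infimum over $Q'$ settles this case.

*Case 2: $\gamma G(Q)<R$.* Fix $0<k<R-\gamma G(Q)$, and put $\delta=e^{nk}/s$ and $\sigma(T)=\sqrt{\bar P[T]/s}+1/s$. From here on, $T$ ranges over $\mathcal P_N$. For a real function $f$ on $\mathcal P_N$, let $p_f(z)=\sum_Tf(T)c_Tz^{NT}$ and

$$\|f\|_*=\int|p_f|\,d\mu+\sum_T\sigma(T)|f(T)|.$$

Using (18) on $K$, and (2), (11) and (A1) on $\mathcal Z_1\cup\mathcal Z_2$, we get $\|p_f\|_{\mathcal Z}\le e^{o(n)}\|f\|_*$ uniformly in $f$. By the definition of $G$, $|p_f(Q)|\le e^{NG(Q)}\|p_f\|_{\mathcal Z}$. Hence

$$\delta|p_f(Q)|\le\zeta_n\|f\|_*,\qquad\zeta_n=e^{n(k-R+\gamma G(Q))+o(n)},$$

and $\zeta_n$ is exponentially small.

Apply the Hahn–Banach theorem to the functional $(p_f,f)\mapsto\delta p_f(Q)$, defined on a subspace of $L^1(\mu)\oplus\ell^1(\sigma)$ with the sum norm. It gives a real function $\xi$ with $|\xi|\le\zeta_n$ and real numbers $\Delta(T)$ with $|\Delta(T)|\le\zeta_n\sigma(T)$ such that

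$$\delta Q[T]=\int\xi(P)P[T]\,d\mu(P)+\Delta(T)\qquad\text{for all }T.$$

Let $\nu$ be the measure $(1-\xi)\mu$ plus an atom of mass $\delta$ at $Q$. It is nonnegative for large $n$, and $\int P[T]\,d\nu=\bar P[T]+\Delta(T)$.

Use the second bound of (4) when $\bar P[T]\ge1/s$, and the first otherwise. For large $n$,

$$\sum_T\Big(\sqrt{\bar P[T]+\Delta(T)}-\sqrt{\bar P[T]}\Big)^2\le\frac{4|\mathcal P_N|\zeta_n}s=o(1/s).$$

The vector $(\sqrt{\bar P[T]})_T$ has unit length. Hence the total mass of $\nu$ tends to one, and normalizing $\nu$ to a probability measure $\tilde\mu$ multiplies the sum above by at most four.

Now draw the $s$ subclasses independently from $\tilde\mu$. By subadditivity, the averaged law of $t_1$ is within $o(1)$ of the true law in total variation. With probability tending to one, the set $I$ of subclasses equal to $Q$ has size at least $e^{nk}/2$. Averaging (14) gives $\lambda\le R-k+D(P'\|Q)$. Letting $k\uparrow R-\gamma G(Q)$ yields $\lambda\le D(P'\|Q)+\gamma G(Q)$, which is at most the value in (19). This proves (C). $\square$
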